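# THE NUMBER OF DERIVATIVES NEEDED TO DETERMINE A TRAJECTORY OF A MONOTONE HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

Consider a solvable monotone horizontal linear complementarity problem with $n$ complementary pairs, and one of its weighted interior trajectories. We ask how many derivatives, taken at a single point, are needed to determine the trajectory and hence its limit. We show that if the first $2^d$ derivatives at an interior point span at most $d$ dimensions, then the trajectory never leaves the flat that they span. It follows that $2^{n-1}$ derivatives determine a feasible trajectory among the feasible trajectories of size $n$, and that $2^n$ derivatives suffice when infeasible trajectories are allowed. Both numbers are exact for every $n\ge2$: with one derivative fewer, two strictly convex quadratic programs whose solutions have different supports can be indistinguishable. At the limit point, we find the largest order of contact with a hyperplane to within a factor of two, and exactly when every index is degenerate. Contact of exponential order also occurs at the end of the central path of a nondegenerate linear program. Finally, for rational data and unit weights, deciding whether a coordinate reaches its limit from above is polynomial-time equivalent to PosSLP, even for such linear programs.

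## 1. Introduction.

Let $P,Q\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. We write $z=(x,y)$ for a point of $\mathbb R^n\times\mathbb R^n$, $xy$ for the componentwise product, and $A=[-P,Q]$. The horizontal linear complementarity problem (HLCP) of size $n$ asks for a solution of

$$xy=0,\qquad Az=q,\qquad z\ge0. \tag{1}$$

Given $a,b\in\mathbb R^n$, the associated *trajectory* consists of the solutions $z(t)$, $t\in(0,1]$, of

$$xy=ta,\qquad Az=q+tb,\qquad z>0. \tag{2}$$

We call it *feasible* if $b=0$. If in addition $a$ is the vector $e$ of all ones, it is the *central path*. The following assumptions are in force throughout.

**Assumption 1.** $x^Ty\ge0$ whenever $Az=0$.

**Assumption 2.** Problem (1) has a solution.

**Assumption 3.** $a>0$, and the system $Az=q+b$ has a positive solution.

Let $B$ be the set of indices $j$ with $x_j>0$ in some solution of (1), and let $N$ be the corresponding set for $y_j$. The remaining indices are called *degenerate* and form the set $J$.

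Under these assumptions $z(t)$ exists, is unique, and converges to a solution $z^*$ as $t\to0$ (Kojima, Mizuno and Noma 1990; Monteiro and Tsuchiya 1996, Theorem 2.3). Monteiro and Tsuchiya determined the direction in which $z(t)$ arrives at $z^*$. Their main tool is the estimate $z(t)-t\dot z(t)$, a point of the tangent line which also converges to $z^*$.

The tangent line usually misses $z^*$, but one can enlarge it by adding higher derivatives. How many must be added before the resulting flat contains $z^*$? How many determine the whole trajectory? The problem has only $O(n^2)$ parameters, and the trajectory spans at most $n+1$ dimensions, so one might expect a small number. We show that the worst-case answer to both questions, for $n\geq 2$, is exactly

$$\nu=\begin{cases}2^{n-1}&\text{for feasible trajectories,}\\ 2^n&\text{for arbitrary trajectories.}\end{cases} \tag{3}$$

This comes from a law that does not involve $n$: at any interior point, the $i$th linearly independent derivative has order at most $2^{i-1}$. A strictly convex quadratic program attains this bound for all $i$ at once.

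Higher derivatives have been studied mainly for their regularity and for use in algorithms. Güler (1994) proved their convergence in linear programming, and Stoer and Wechs (1999) proved that $z(t)$ is analytic at $0$ in $t$ or in $\sqrt t$. Stoer, Wechs and Mizuno (1998) used them in high order methods. Jarre and Wechs (1999) and Mehrotra and Li (2005) search subspaces spanned by several corrector directions. To our knowledge, the number of derivatives that determine a trajectory has not been considered.

The closest work concerns the algebraic degree of central curves: see Dedieu, Malajovich and Shub (2005), De Loera, Sturmfels and Vinzant (2012), and Hoşten, Shankar and Torres (2020). The degree bounds the order of contact with a hyperplane, and our upper bounds rest on Bézout's theorem as well. The new points are the law independent of $n$, and the fact that a monotone problem can concentrate the full Bézout number at one point of its positive branch. Repeated squaring, which drives our examples, is a familiar source of extreme behavior in semidefinite programming (Tarasov and Vyalyi 2008; Basu and Mohammad-Nezhad 2022). Here it has to be carried out by the equations $xy=te$ without destroying monotonicity.

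In §2 we prove the upper bounds, and in §3 we show that they are attained. In §4 we turn to the limit point. There the largest order of contact with a hyperplane, measured in $t$ if $J=\emptyset$ and in $\sqrt t$ otherwise, lies between $\nu/2+1$ and $\nu$ for $n\ge3$. It equals $2^{n-1}+1$ among problems with $J=\{1,\dots,n\}$. In §5 we show that central paths of nondegenerate linear programs evaluate arithmetic circuits as they converge. For rational data and $a=e$, this determines the complexity of deciding from which side a coordinate approaches its limit. The Appendix contains the algorithm needed for that result.

We denote the Euclidean norm and its operator norm by $\|\cdot\|$, and the $k$th unit vector by $e_k$. The symbol $\operatorname{ord}$ denotes the order of vanishing of an analytic function or a power series. We write $u\asymp v$ when $|u|$ and $|v|$ are bounded by constant multiples of each other.

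## 2. Upper bounds on the number of derivatives.

In this section we fix $t_0\in(0,1]$ and study the derivatives at $z^0=(x^0,y^0)=z(t_0)$. The linear map

$$T(u,v)=(y^0u+x^0v,\ Qv-Pu)$$

is nonsingular. Indeed, $T(u,v)=0$ gives $0\le u^Tv=-\sum_j u_j^2y_j^0/x_j^0$, and hence $u=v=0$. Therefore $A$ has rank $n$, and $z(t)$ is analytic on $(0,1]$.

Define the quadratic map $G(u,v)=T^{-1}(uv,0)$ and the vector $r=T^{-1}(a,b)\neq0$. With $\tau=t-t_0$ and $\zeta=z-z^0$, the equations in (2) become

$$\zeta+G(\zeta)=\tau r. \tag{4}$$

In particular, $r=\dot z(t_0)$.

Let $V_k$ be the span of the first $k$ derivatives of $z$ at $t_0$, and let $V=\bigcup_kV_k$. By analyticity, $z^0+V$ is the affine hull of the trajectory. Since $AV\subseteq\mathbb Rb$, we have

$$\dim V\le n\ \text{ if } b=0,\qquad \dim V\le n+1\ \text{ in general}. \tag{5}$$

For $1\le i\le\dim V$, let $k_i$ be the least $k$ with $\dim V_k=i$. Equivalently, the $k_i$ are the finite orders of vanishing of $f(z(t))$ at $t_0$, as $f$ runs over the affine functions with $f(z^0)=0$. A Wronskian argument shows that $k_i=i$ for all $t_0$ outside a discrete set. Our first result holds at every $t_0$.

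**Theorem 2.1.** *If $k\ge2^d$ and $\dim V_k\le d$, then $V_k=V$. Consequently, $k_i\le2^{i-1}$ for every $i\le\dim V$.*

We prove this after two lemmas. The first collects two standard forms of Bézout's theorem (Heintz 1983; Fulton 1984, Chapter 8).

**Lemma 2.2.** *(a) If a subset of $\mathbb C^m$ is defined by $p$ equations of degree at most two, then the degrees of its irreducible components sum to at most $2^p$.*

*(b) Let $\Gamma$ be an irreducible algebraic curve, and let $f$ be a polynomial that does not vanish identically on $\Gamma$. Let $\gamma_i:(\mathbb C,0)\to\Gamma$ be finitely many holomorphic germs with $\gamma_i'(0)\ne0$ and distinct points $\gamma_i(0)$. Then $\sum_i\operatorname{ord}(f\circ\gamma_i)\le\deg f\cdot\deg\Gamma$.*

**Lemma 2.3.** *Let $W$ be a subspace of dimension $d$ containing $r$, and let $\Pi$ be the orthogonal projection onto $W$. Near $\tau=0$, the equation*

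$$\omega+\Pi G(\omega)=\tau r,\qquad \omega\in W, \tag{6}$$

*has a unique analytic solution $\omega(\tau)$ with $\omega(0)=0$. It satisfies $\omega'(0)=r$ and lies on an irreducible curve of degree at most $2^{d-1}$.*

**Proof.** The left side of (6) has the identity as its Jacobian at $0$. This gives existence, uniqueness and $\omega'(0)=r$.

The condition that $\omega+\Pi G(\omega)$ be a multiple of $r$ consists of $d-1$ equations of degree at most two on $W$. Their differentials at $0$ are independent. Hence exactly one irreducible component of their complex zero set passes through $0$, and this component is a curve. It contains the arc $\omega(\tau)$, and Lemma 2.2(a) bounds its degree. □

**Proof of Theorem 2.1.** We may assume that $\dim V_k=d$. Apply Lemma 2.3 with $W=V_k$, and let $\zeta(\tau)=z(t_0+\tau)-z^0$. By the definition of $V_k$, we have $\zeta-\Pi\zeta=O(\tau^{k+1})$. Projecting (4) therefore gives

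$$\Pi\zeta+\Pi G(\Pi\zeta)=\tau r+O(\tau^{k+1}).$$

The left side of (6) is a local diffeomorphism of $W$, so

$$\omega=\Pi\zeta+O(\tau^{k+1})=\zeta+O(\tau^{k+1}).$$

Using (6) and then (4), we obtain

$$(I-\Pi)G(\omega)=\omega+G(\omega)-\tau r=O(\tau^{k+1}).$$

Each component of the left side is a polynomial of degree at most two in $\omega$. By Lemmas 2.2(b) and 2.3, it either vanishes identically along $\omega(\tau)$ or has order at most $2\cdot2^{d-1}\le k$. The second alternative has just been excluded.

Thus $\omega$ solves (4), and so $\zeta=\omega\in W$ for small $\tau$. This proves $V=V_k$. Finally, $k_1=1$, and if $\dim V\ge d+1$, the first assertion forces $\dim V_{2^d}\ge d+1$. □

**Corollary 2.4.** *Let $\nu$ be as in (3).*

*(a) The flat $z^0+V_\nu$ contains the whole trajectory and its limit $z^*$. An affine function of $z(t)$ that vanishes at $t_0$ to order greater than $\nu$ vanishes identically.*

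*(b) Suppose that trajectories $z$ and $\tilde z$ of two HLCPs of size $n$ have the same value and the same first $\nu$ derivatives at $t_0$. Here $\nu=2^{n-1}$ if both are feasible, and $\nu=2^n$ otherwise. Then $z=\tilde z$ on $(0,1]$.*

**Proof.** Part (a) follows from Theorem 2.1 and (5).

For (b), mark the data of the second problem with tildes. The values at $t_0$ give $a=\tilde a$. After exchanging the two problems if necessary, we may assume that $b=0$ or $\tilde b\ne0$. If $\tilde b\neq0$, then $t$ is an affine function of $\tilde z(t)$, because $\tilde A\tilde z(t)=\tilde q+t\tilde b$. In either case, each component of

$$A\tilde z(t)-q-tb=A(\tilde z(t)-z(t))$$

is an affine function of $\tilde z(t)$. It vanishes at $t_0$ to order greater than $\nu$, and so it vanishes identically by (a). Hence $\tilde z(t)$ solves (2), whose solution is unique. □

## 3. Trajectories which attain the bounds.

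We now show that none of the bounds of §2 can be lowered, even if one only wants to learn the support of the solution.

**Theorem 3.1.** *Let $n\ge2$, and consider either case in (3). There are two HLCPs of size $n$, each the optimality system of a strictly convex quadratic program over $\mathbb R^n_+$, with trajectories $z^+$ and $z^-$ having the properties below. Both have $a=e$, with $b=0$ in the first case and $b\neq0$ in the second. All entries of the data are multiples of $1/10$ of absolute value at most $2$.*

*(a) For each trajectory, equality holds in (5), and at $t_0=1$ we have $k_i=2^{i-1}$ for every $i$. Moreover, $z^*\notin z(1)+V_{\nu-1}$.*

*(b) The two trajectories have the same value and the same first $\nu-1$ derivatives at $t=1$, and*
$$\|z^+(t)-z^-(t)\|\le800\cdot2^{-2^{n-1}}\qquad\text{for all }t\in[1/16,1].$$

*(c) The limit of $z^+$ has $x_n^*\ge13^{-n}$ and $y_n^*=0$. The limit of $z^-$ has $y_n^*\ge13^{-n}$ and $x_n^*=0$.*

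We first describe the problems. Put $x=g+w$, $y=g-w$ and $s=\sqrt t$. The conditions $xy=te$ and $z\ge0$ then say that $g_k=\sqrt{s^2+w_k^2}$ for every $k$. Given a matrix $K$ with $\|K\|<1$ and scalars $\alpha,\beta$, we impose

$$w=Kg+(\alpha+\beta t)e_1. \tag{7}$$

This is the system $Az=q+tb$ with $P=I-K$, $Q=I+K$, $q=-2\alpha e_1$ and $b=-2\beta e_1$.

Assumption 1 holds, since $w=Kg$ implies $x^Ty=\|g\|^2-\|w\|^2\ge0$. The map $w\mapsto g$ is nonexpansive, so (7) is a fixed point equation for a contraction. It therefore has a unique solution for each $t\ge0$, which gives Assumptions 2 and 3. If $K$ is symmetric, then $M=Q^{-1}P$ is symmetric positive definite. In that case (1) is the optimality system for minimizing $\frac12x^TMx+(Q^{-1}q)^Tx$ over $x\ge0$.

For $\kappa\in\{0,1/2\}$ and $\varepsilon=\pm1$, we take

$$K=\kappa e_1e_1^T-\sum_{k=1}^{n-1}\theta_k(e_k-e_{k+1})(e_k-e_{k+1})^T,$$

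where $\theta_k=1/10$ for $k<n-1$ and $\theta_{n-1}=\varepsilon/10$. Then $\|K\|\le\kappa+2/5\le9/10$ and $Ke=\kappa e_1$. Setting $\gamma_k=\sqrt{s^2+w_k^2}-s$, we can rewrite (7) as

$$w=K\gamma+\varphi e_1, \tag{8}$$

with $\varphi=\alpha+\kappa s+\beta s^2$. The next lemma shows that each $w_k/s$ behaves like the square of its predecessor when it is small.

**Lemma 3.2.** *Let $s\ge0$ and $\varphi\in\mathbb R$, and let $w$ satisfy (8). Then:*

*(a) $\frac3{10}|w_1|\le|\varphi|\le\frac{17}{10}|w_1|$.*

*(b) $7|w_k|\le\gamma_{k-1}\le13|w_k|$ for $2\le k\le n$, and $\varepsilon w_n\ge0$.*

*(c) If $s>0$ and $k\ge2$, then $|w_k|\le w_{k-1}^2/(14s)$. If also $|w_1|\le s$, then $|w_k|\ge w_{k-1}^2/(39s)$.*

**Proof.** Note that $0\le\gamma_k\le|w_k|$. Put $\theta_n=0$ and $\gamma_{n+1}=0$. For $k\ge2$, row $k$ of (8) reads

$$w_k=\theta_{k-1}(\gamma_{k-1}-\gamma_k)+\theta_k(\gamma_{k+1}-\gamma_k).$$

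We argue by downward induction, with the hypothesis $\gamma_{k+1}\le|w_k|$. This hypothesis holds for $k=n$, and it implies

$$|w_k-\theta_{k-1}\gamma_{k-1}|\le\tfrac3{10}|w_k|.$$

The two inequalities in (b) follow, and so does $\theta_{k-1}w_k\ge0$. They also give $\gamma_k\le|w_k|\le\gamma_{k-1}\le|w_{k-1}|$, which continues the induction.

The first row of (8) now yields

$$|w_1-\varphi|\le\kappa\gamma_1+(\gamma_1+\gamma_2)/10\le\tfrac7{10}|w_1|,$$

which proves (a). Part (c) follows from (b), the monotonicity of the sequence $|w_k|$, and the inequalities

$$\frac{w_k^2}{2s+|w_k|}\le\gamma_k\le\frac{w_k^2}{2s}.\qquad □$$

Consequently, along any limit in which $\varphi/s\to0$,

$$w_k/s\asymp(\varphi/s)^{2^{k-1}},\qquad k=1,\dots,n. \tag{9}$$

**Proof of Theorem 3.1.** Take $\kappa=1/2$. In the feasible case, take $(\alpha,\beta)=(-1/2,0)$, so that $\varphi=(s-1)/2$. In the other case, take $(\alpha,\beta)=(-1/4,-1/4)$, so that $\varphi=-(s-1)^2/4$. Let $z^\pm$ be the trajectory with $\varepsilon=\pm1$.

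In the feasible case, (9) shows that the linear functions $w_1,\dots,w_n$ vanish at $t=1$ to the orders $1,2,\dots,2^{n-1}$. In the other case their orders are $2,4,\dots,2^n$, and $t-1$ is a further affine function of $z(t)$, of order $1$. By (5), these are all the $k_i$. In both cases $w_n$ has order $\nu$, so it vanishes on $z(1)+V_{\nu-1}$.

At $s=0$ we have $\gamma_k=|w_k|$ and $|\varphi|\ge1/4$. Lemma 3.2 then gives

$$\varepsilon w_n\ge13^{-(n-1)}|w_1|\ge13^{-n}.$$

Since $g_n=|w_n|$ at $s=0$, this completes the proof of (a) and proves (c).

For (b), subtract the two versions of (7):

$$w^+-w^-=K_+(g^+-g^-)+(K_+-K_-)g^-.$$

The last row of (7) gives $|g^-_{n-1}-g^-_n|=10|w_n^-|$, so the last term has norm $2\sqrt2\,|w_n^-|$. Using $\|K_+\|\le9/10$ and $\|g^+-g^-\|\le\|w^+-w^-\|$, we obtain

$$\|z^+-z^-\|\le2\|w^+-w^-\|\le57|w_n^-|.$$

The right side is $O(|t-1|^\nu)$, which proves the assertion about the derivatives.

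For $s\in[1/4,1]$ we have $|\varphi|\le(1-s)/2$, and hence $|w_1|/(14s)\le5/14<1/2$. By Lemma 3.2(c), each $|w_k|/(14s)$ is at most the square of the preceding one. Thus $|w_n^-|\le14\cdot2^{-2^{n-1}}$, and (b) follows. □

Part (b) shows that the phenomenon is not confined to exact derivatives. On a fixed interval, the two trajectories agree to exponentially many digits, whereas $O(n)$ digits distinguish their limits.

## 4. Order of contact at the limit point.

We next consider $t=0$. Divide the $2n$ coordinates of $z$ into three groups: $I_0$ indexes $(x_B,y_N)$, $I_1$ indexes $(x_J,y_J)$, and $I_2$ indexes $(x_N,y_B)$. Put $\sigma=t$ if $J=\emptyset$, and $\sigma=\sqrt t$ otherwise. We use the following known facts.

**Proposition 4.1.** *(a) (Monteiro and Tsuchiya 1996, Theorems 2.3 and 3.11, Corollary 3.6.) As $t\to0$, the vectors $z_{I_0}(t)$, $z_{I_1}(t)/\sqrt t$ and $z_{I_2}(t)/t$ have positive limits.*

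*(b) (Stoer and Wechs 1999.) The trajectory extends to an analytic function of $\sigma$ at $\sigma=0$.*

In particular, $dz/d\sigma\neq0$ at $\sigma=0$. Part (a) says that the trajectory meets each hyperplane $z_i=0$ through $z^*$ with order at most two in $\sigma$. For other hyperplanes the order can be much larger.

**Theorem 4.2.** *Let $f$ be an affine function that does not vanish identically on the trajectory, and let $m$ be the order of $f(z)$ at $\sigma=0$.*

*(a) We have $m\le\nu$.*

*(b) If $J=\{1,\dots,n\}$, then $m\le2^{n-1}+1$.*

*(c) For every $n\ge2$, the bound in (b) is attained by a strictly convex quadratic program with $b\neq0$. For every $n\ge3$, some central path has $m=2^{n-2}+1$.*

**Proof.** (a) Apply Lemma 2.3 with $W=V$. Then $\omega=\zeta$, so an arc of the trajectory lies on an irreducible curve $\Gamma$ of degree at most $2^{\dim V-1}\le\nu$. By analytic continuation, $\Gamma$ contains the whole trajectory and its holomorphic extension near $\sigma=0$. Lemma 2.2(b) gives the bound.

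(b) Here $z^*=0$ and $q=0$, and we may assume that $f$ is linear. If $b=0$, then $z(t)=\sqrt t\,z(1)$ and $m=1$. So let $b\ne0$.

The function $\eta(\sigma)=z/\sigma$ is analytic at $0$, with $\eta(0)>0$ and $A\eta(\sigma)=\sigma b$. In particular, $\eta'(0)\ne0$. Let $Z$ be the complex zero set of the $n$ equations $x_jy_j=a_j$ in the $(n+1)$-dimensional space $\{z:Az\in\mathbb Cb\}$. Then $\eta(\sigma)\in Z$.

The argument that showed $T$ to be nonsingular also shows that these equations have independent differentials at $\eta(0)$. Hence $\eta$ lies on a one-dimensional component $\Gamma$ of $Z$. Since $Z=-Z$, the curve $-\Gamma$ is a component too.

The function $f$ has order $m-1$ along each of the germs $\eta$ and $-\eta$, whose base points are distinct. If $\Gamma=-\Gamma$, Lemma 2.2 gives $2(m-1)\le\deg\Gamma\le2^n$. Otherwise it gives $m-1\le\deg\Gamma$ and $2\deg\Gamma\le2^n$. In both cases $m-1\le2^{n-1}$.

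(c) In the construction of §3, take $\alpha=\kappa=0$ and $\beta=1$, so that $\varphi=s^2$. The unique solution of (1) is $0$, and (9) gives $w_n\asymp s^{2^{n-1}+1}$.

For the second assertion, use the same $K$ in size $n-1$. Add a pair with index $0$, and impose

$$w_0=\tfrac12,\qquad w=Kg+\tfrac12\left(g_0-\tfrac12\right)e_1.$$

The matrix multiplying $(g_0,g)$ has norm at most $2/5+1/2<1$. As in §3, Assumptions 1–3 hold, now with $b=0$. Equation (8) holds with $\varphi=(\sqrt{1+4s^2}-1)/4\asymp s^2$. Thus $J=\{1,\dots,n-1\}$, and (9) gives $w_{n-1}\asymp s^{2^{n-2}+1}$. □

The proof of Corollary 2.4(b), with Theorem 4.2(a) in place of Corollary 2.4(a), gives the following.

**Corollary 4.3.** *If two trajectories of size $n$ satisfy $z(t)-\tilde z(t)=o(t^\nu)$ as $t\to0$, with $\nu$ as in Corollary 2.4(b), then they coincide.*

## 5. Central paths of linear programs.

The examples of §4 use degenerate indices. In this section we show that exponential contact persists for linear programs of the form

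$$\text{minimize } e^T\xi\quad\text{subject to}\quad\psi-E\xi=e,\quad\xi\ge0,\quad\psi\ge0. \tag{10}$$

Such a program has the unique optimal solution $(\xi,\psi)=(0,e)$, which is primal and dual nondegenerate. Its optimality system is a monotone HLCP whose size is the total number of variables.

We also study the following decision problem.

**SIDE.** Given rational data $P,Q,q,b$ satisfying Assumptions 1–3 with $a=e$, and an index $i$, decide whether $z_i(t)>z_i^*$ for all sufficiently small $t>0$.

A *straight-line program* is a sequence of integers $n_0=1,n_1,n_2,\dots$, each specified as the sum, difference or product of two earlier terms. The problem PosSLP asks whether its last term is positive. It was introduced by Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen (2009), who showed that it captures polynomial time computation with exact arithmetic on binary inputs. The sum-of-square-roots problem reduces to it, and Bürgisser and Jindal (2023) give conditional evidence that it is hard.

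**Theorem 5.1.** *(a) For every $L\ge1$, there is a program (10) with $3L+1$ variables and with entries of $E$ in $\{0,\pm1,\pm2\}$ whose central path satisfies, for some $j$ and some $C>0$,*
$$\psi_j(t)=1+Ct^{2^L-1}+O(t^{2^L}).$$

*(b) SIDE and PosSLP are equivalent under polynomial time Turing reductions. Moreover, PosSLP has a polynomial time many-one reduction to the instances of SIDE given by central paths of programs (10) with integer entries $|E_{ij}|\le6$.*

The proof simulates multiplication by second order Taylor terms, an idea also used by Miltzow and Schmiermann (2024) for constraint satisfaction problems. The difficulty here is that the matrix of a linear program is skew-symmetric. Every gate therefore acts back on its own inputs, and we must make this effect negligible.

A *layered circuit* consists of a source $0$, which forms layer $0$, and gates arranged in layers $1,\dots,L$. It has integer coefficients $\Lambda_{hg}$, which vanish unless $h$ lies in the layer immediately after that of $g$. The source has output $\pi_0=1$. A gate $h$ has input and output

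$$\iota_h=\sum_g\Lambda_{hg}\pi_g,\qquad\pi_h=2\iota_h^2.$$

Assign one index to the source and a block of three indices to each gate. Let $c=(1,0,-1)$ and $v=(1,-2,1)$. For a gate $g$, let $c_g$ and $v_g$ be these vectors placed in its block and padded with zeros. Let $v_0$ be the unit vector of the source. We consider the central path

$$xy=te,\qquad y=e+Mx,\qquad M=\sum_{h,g}\Lambda_{hg}\,(c_hv_g^T-v_gc_h^T). \tag{11}$$

The matrix $M$ is skew-symmetric and links only consecutive layers. Let the second of two groups of indices consist of the layers with the same parity as $L$, and let the first consist of the others. Then

$$M=\begin{bmatrix}0&-E^T\\E&0\end{bmatrix}.$$

Thus (11) is the primal-dual central path of (10), where $\xi$ is the first group of $x$ and $\psi$ is the second group of $y$. The entries of $E$ are integers of absolute value at most $2\max|\Lambda_{hg}|$.

**Lemma 5.2.** *Let $h$ be a gate in layer $L$, and let $j$ be the first index of its block. Then*

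$$y_j(t)=1+\iota_h\,t^{2^L-1}+O(t^{2^L}).$$

**Proof.** Put $D_\ell=2^{\ell+1}-1$, so that $D_0=1$ and $D_\ell=2D_{\ell-1}+1$. Define

$$p_g=v_g^Tx,\qquad r_g=c_g^Tx,\qquad u_h=\sum_g\Lambda_{hg}p_g,\qquad m_g=\sum_h\Lambda_{hg}r_h.$$

The block of $e+Mx$ belonging to a gate $g$ is $e+u_gc-m_gv$.

By the implicit function theorem, $x(t)$ is analytic at $0$, with $x(t)=te+O(t^2)$. Its Taylor series is a fixed point of the map $\Phi(x)=t(e+Mx)^{-1}$, where the inverse is componentwise. This map acts on vectors of formal power series without constant term. If $x\equiv\tilde x$ modulo $t^k$, then $\Phi(x)\equiv\Phi(\tilde x)$ modulo $t^{k+1}$. Hence the Taylor series is the coefficientwise limit of the iterates of $\Phi$ starting from $0$.

We claim that $\Phi$ preserves the conditions

$$\operatorname{ord}p_g\ge D_\ell,\qquad\operatorname{ord}r_g\ge D_{\ell-1}+1\qquad\text{for all gates } g \text{ in layer }\ell,\ 1\le\ell\le L. \tag{12}$$

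Suppose that $x$ satisfies (12), and let $g$ be a gate in layer $\ell$. Then $\operatorname{ord}u_g\ge D_{\ell-1}$ and $\operatorname{ord}m_g\ge D_\ell+1$. Therefore block $g$ of $\Phi(x)$ equals

$$t\left(\frac1{1+u_g},\ 1,\ \frac1{1-u_g}\right)+O(t^{D_\ell+2}).$$

The new values of $p_g$ and $r_g$ are thus

$$\frac{2tu_g^2}{1-u_g^2}+O(t^{D_\ell+2})\qquad\text{and}\qquad\frac{-2tu_g}{1-u_g^2}+O(t^{D_\ell+2}). \tag{13}$$

These satisfy (12), which proves the claim. Since $0$ satisfies (12), so does the fixed point.

Starting from $p_0=t+O(t^2)$, induction on $\ell$ in (13) now gives

$$u_g=\iota_gt^{D_{\ell-1}}+O(t^{D_{\ell-1}+1}),\qquad p_g=\pi_gt^{D_\ell}+O(t^{D_\ell+1}).$$

In the last layer $m_h=0$, so $y_j=1+u_h$, and the lemma follows. □

**Proof of Theorem 5.1.** For (a), use one gate in each layer, with coefficients equal to $1$, and apply Lemma 5.2.

For (b), let $n_0,\dots,n_{L-1}$ be a straight-line program. After replacing its output $n'$ by $2n'-1$, which takes two more instructions, we may assume that $n_{L-1}\neq0$.

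We construct layers $1,\dots,L-1$ and constants $\lambda_\ell>0$ with the following property. For each $k\le\ell$, the number $\lambda_\ell n_k$ is the difference of the outputs of a pair of gates in layer $\ell$, and these pairs are disjoint. For $\ell=0$, we use $\lambda_0=1$ and $n_0=\pi_0$ instead.

Given layer $\ell-1$, write each $n_k$ with $k\le\ell$ as a product $\rho\rho'$. For $k<\ell$, use $n_k\cdot n_0$. For $k=\ell$, use $(n_i\pm n_j)\cdot n_0$ or $n_i\cdot n_j$, according to the instruction that defines $n_\ell$. Introduce two gates with inputs $\lambda_{\ell-1}(\rho+\rho')$ and $\lambda_{\ell-1}(\rho-\rho')$. These are integer combinations of the preceding outputs, with coefficients of absolute value at most $3$. The two outputs differ by $8\lambda_{\ell-1}^2n_k$, so we may take $\lambda_\ell=8\lambda_{\ell-1}^2$.

Finally, let layer $L$ consist of a single gate with input $\lambda_{L-1}n_{L-1}$. The circuit has $O(L^2)$ gates, and its coefficients can be written down in polynomial time. By Lemma 5.2, we have $y_j(t)>1=y_j^*$ for all small $t>0$ if and only if $n_{L-1}>0$.

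The reduction from SIDE to PosSLP is given in the Appendix. □

For the programs in this reduction, the limit point and the limiting derivative, $\dot x(0)=e$ and $\dot y(0)=Me$, can be read off from the data. The hardness lies entirely in the later terms of the expansion.

We close with the limits of these results. They concern the information carried by a trajectory, and they give no lower bound on the number of iterations of an algorithm that knows the data. For linear programs with $n=3L+1$ variables, we have only placed the largest order of contact at the end of the central path between $2^{(n-1)/3}-1$ and $2^{n-1}$. We do not know whether strict complementarity forces a growth rate smaller than $2^n$ at the limit point.

## Appendix.

We show that SIDE can be decided with polynomially many exact arithmetic operations and comparisons. By Proposition 1.1 of Allender et al. (2009), this places it in $\mathrm P^{\mathrm{PosSLP}}$. Their treatment of sums of square roots also combines a separation bound with Newton's method. Below, "poly" denotes a fixed polynomial in the input length.

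*Step 1: Reduction to two evaluations.* Suppose that a subset of $\mathbb R$ is defined by an existential formula of length $\ell$ in integer polynomials of degree at most two. Then its nonzero boundary points have absolute value at least $2^{-2^{\ell^{O(1)}}}$. This follows from the degree and coefficient bounds for quantifier elimination (Basu, Pollack and Roy 2006, Theorem 14.16) and Cauchy's bound for roots.

The sets $\{t\in(0,1]:\pm\dot z_i(t)>0\}$ have such definitions, given by (2) and its derivative. Hence $\dot z_i$ has constant sign, possibly zero, on $(0,\delta)$, where $\delta=2^{-2^p}\le1/8$ and $p=\text{poly}$. The answer to SIDE is affirmative exactly when

$$\Delta=z_i(4\delta^2)-z_i(\delta^2)>0.$$

The number $\delta$ results from $p$ squarings, so $\{\Delta\}$ also has a definition of polynomial length. Thus either $\Delta=0$ or $|\Delta|\ge2^{-2^{\text{poly}}}$. It suffices to compute $z(s^2)$, for $s\in\{\delta,2\delta\}$, with error $2^{-2^{\text{poly}}}$.

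*Step 2: A starting point.* Let $\langle z,z'\rangle=x^Ty'+y^Tx'$. This form is positive semidefinite on $\operatorname{Null}(A)$. A rational solution $\hat z$ of (1) can therefore be found in polynomial time by convex quadratic programming (Kozlov, Tarasov and Khachiyan 1979).

If $z\ge0$ and $Az=q$, then

$$\langle z,z\rangle=\langle z-\hat z,z-\hat z\rangle+2\langle z,\hat z\rangle,$$

and both terms on the right are nonnegative. So $z$ solves (1) if and only if $\langle z,\hat z\rangle=0$ and $z-\hat z$ lies in the kernel of the form on $\operatorname{Null}(A)$. These conditions are linear, and hence $B$, $N$ and $J$ can be found by linear programming.

Next, use linear programming to find rational vectors of polynomial length such that

$$\begin{aligned}
A\bar z&=q, & \bar z_{I_0}&>0, & \bar z_{I_1\cup I_2}&=0,\\
Au&=0, & u_{I_1}&>0, & u_{I_2}&=0,\\
Av&=b, & v_{I_2}&>0.
\end{aligned}$$

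These systems are solvable. By Proposition 4.1, real solutions are given by $z^*$, by the derivative of $z$ with respect to $\sqrt t$ at $0$, and by $z(1)-z^*$.

We may enlarge $p$ so that $\tilde z=\bar z+su+s^2v$ is positive for both values of $s$, with all products $\tilde x_j\tilde y_j/s^2$ in an interval $[1/R,R]$, where $R=2^{\text{poly}}$. Also, $A\tilde z=q+s^2b$. With $(x,y)=z(s^2)$, monotonicity gives

$$\tilde x^Ty+\tilde y^Tx\le n(R+1)s^2.$$

Hence $z(s^2)\le n(R+1)R\,\tilde z\le2^{\text{poly}}$ componentwise, and it is enough to control the relative error.

*Step 3: Newton's method.* Divide all points by $s$, so that the desired product is $e$. The Newton step from $z>0$ toward a target $\omega'>0$ solves

$$y\,\Delta x+x\,\Delta y=\omega'-xy,\qquad A\,\Delta z=0.$$

We use the standard estimate for this step (compare Kojima, Mizuno and Yoshise 1989). Divide the first equation by $\sqrt{xy}$ and use $\Delta x^T\Delta y\ge0$. With $h=\|\omega'-xy\|$ and $\mu_0=\min_jx_jy_j$, this gives

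$$\|\Delta x\,\Delta y\|\le\frac{h^2}{2\mu_0},\qquad\frac{|\Delta z_i|}{z_i}\le\frac h{\mu_0}. \tag{14}$$

We maintain a target $\omega$ with $\|xy-\omega\|\le\mu/4$, where $\mu=\min_j\omega_j$. Suppose that $\|\omega'-\omega\|\le\mu/8$. Then $h\le3\mu/8$ and $\mu_0\ge3\mu/4$. By (14), the new point is positive and its product is within $3\mu/32\le\frac14\min_j\omega'_j$ of $\omega'$. So the invariant is preserved.

Start with $\omega$ equal to the initial product, and change the target as follows.

1. Add $(\mu/8n)e$ repeatedly, until the total added is $\rho e$ with $\rho\ge8nR$.
2. Move to $\rho e$ in one step.
3. Multiply by $1-1/(8n)$ repeatedly until the target is $e$, shortening the last step if necessary.

Every change has norm at most $\mu/8$, and there are $O(n\log(2nR))$ changes.

Now keep the target equal to $e$. By (14), the error $h\le1/4$ is at least squared at each step, and each coordinate changes by a relative amount of at most $4h/3$. The iterates therefore converge to $z(s^2)/s$, with relative error $O(h)$. Polynomially many further steps give the accuracy required in Step 1. □
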